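\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[letterpaper]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{;}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Lop}{\mathcal{L}}

\begin{document}

\title{A Balance Equation Derivation of the Sparse ERGM Reference Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the contact formation process, individuals move uniformly at random among social settings, form ties only within a shared setting, and lose ties at a constant rate. Butts showed that, when migration becomes fast and the other parameters are held fixed, the equilibrium network approaches the sparse reference model used for exponential family random graphs (ERGMs). We give a short proof of this result from two exact balance equations and an induction. The same equations give an error bound that does not depend on network size: the probability that a given set of dyads contains an edge matches its reference value to within relative error $(r_f+r_\ell)/(2r_m)$, where $r_f$, $r_\ell$, and $r_m$ are the rates of tie formation, tie loss, and migration.
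\end{abstract}

\section{Introduction}

A cross-sectional network model is easier to interpret when one knows a social process that produces it. For the sparse reference model of \citet{krivitsky2011}, such a process was supplied by \citet{butts2019}: vertices migrate among settings, or \emph{foci} \citep{feld1981}, and can become tied only while they share one. His main result is that the equilibrium graph of this \emph{contact formation process} converges to the sparse reference model as migration becomes fast. Our purpose is to give a simpler proof. We compute the equilibrium probability that a given set of dyads contains no edge, using only the fact that expected values do not change in equilibrium. The density and the mutual independence of the edges then follow together.

We fix notation for ERGMs below, and describe earlier arguments in section~\ref{sec_prior}. Section~\ref{sec_main} defines the process and states the theorem, whose entire proof is in section~\ref{sec_asymp}. The later material is supplementary: section~\ref{sec_finite} treats finite migration rates, section~\ref{sec_discuss} takes up slow and spatial migration, and section~\ref{sec_conclusion} summarizes.

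\subsection{Background on ERGMs and Reference Measures}

Let $\mathcal{G}$ be the set of simple graphs on $N$ labeled vertices. A \emph{dyad} is an unordered pair of distinct vertices. We identify a graph $g$ with its set of edges, and write $t_e(g)$ for their number. An ERGM with statistics $t$, parameter $\theta$, and reference measure $h$ gives $g$ a probability proportional to $\exp(\theta^T t(g))h(g)$. The \emph{Krivitsky reference model} is the case $t=t_e$ and $h(g)=N^{-t_e(g)}$, namely
\begin{equation}
K_{\theta_e}(g)=\frac{\exp\left(\theta_e t_e(g)\right)N^{-t_e(g)}}{\sum_{g'\in\mathcal{G}}\exp\left(\theta_e t_e(g')\right)N^{-t_e(g')}}. \label{e_kriv}
\end{equation}
This is the Bernoulli graph whose edges have odds $e^{\theta_e}/N$. Its mean degree stays bounded as $N$ grows, which is the reason for its use with networks of differing sizes.

\section{Earlier Approaches to the Fast Migration Limit} \label{sec_prior}

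\subsection{A Direct Approach: Co-residence Times}

\citet{butts2019} treats density and independence separately. He finds the mean degree by equating the rates of edge gain and loss under random mixing. For independence, he expresses the state of a dyad through the time its endpoints have spent together, represents that time as a Poisson mixture of gamma variables, shows that its variance vanishes, and uses Bayes's theorem to condition on the rest of the graph. \citet{butts2020} follows the same plan for a directed process with reciprocity, and both processes are reviewed by \citet{butts2024}. Our first balance equation extends his gain--loss calculation from one dyad to a set of dyads. Our second replaces both the random mixing assumption and the analysis of co-residence times.

\subsection{A General Approach: Averaging}

The limit is also an instance of averaging for Markov processes with two time scales \citep{kurtz1992,yin2013}. To prove it along those lines, one extracts a convergent subsequence of equilibria, identifies the limiting conditional law of the foci from the uniqueness of the migration equilibrium, shows that the limiting graph law is stationary for an averaged chain, and solves that chain. The proof below needs no subsequences or auxiliary chains, and does not need to identify the distribution of the foci. Since its equations are exact, they also yield error bounds.

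The tools we use are established ones. Multiplying a function of the slow variables by a centered function of the fast variables is the idea behind the perturbed test function method \citep{psv1977}. Recursions for stationary moments of random graphs with Markov-modulated rates appear in \citet{mandjes2017}, and \citet{bloznelis2024} use stationarity to bound the density of sparse dynamic networks. What we add is a choice of functions that reduces the present problem to a few lines.

\section{A Balance Derivation of the Krivitsky Reference Model} \label{sec_main}

The contact formation process has $N\ge2$ vertices, $M\ge1$ foci, and positive rates $r_f,r_\ell,r_m$. Its state is a graph in $\mathcal{G}$ together with an assignment of each vertex to one focus. It is the continuous time Markov chain in which
\begin{enumerate}
\item each non-adjacent pair sharing a focus becomes adjacent at rate $r_f$;
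\item each edge is deleted at rate $r_\ell$; and
\item each vertex, at rate $r_m$, redraws its focus uniformly from all $M$ foci.\footnote{\citet{butts2019} also describes migration as occurring at rate $r_m/(M-1)$ to each \emph{other} focus. For $M\ge2$, that is the process above with $r_m$ replaced by the larger rate $r_mM/(M-1)$. Theorems~\ref{t_main} and~\ref{t_bound} therefore hold as stated under either convention. Equation~\ref{e_exact} requires the substitution.}
\end{enumerate}
The chain is finite and irreducible, since any assignment can be reached by migration, any edge can be deleted, and any edge can be added once its endpoints are brought together. It thus has a unique equilibrium, which describes an observation at a random time. Throughout, $G$ is the graph in equilibrium, and $\Pr$ and $\E$ refer to that equilibrium. We write
\[
P=\frac{N}{M},\qquad p=\frac{r_f/M}{r_\ell+r_f/M},\qquad q=1-p.
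\]

\begin{theorem}[\citealp{butts2019}] \label{t_main}
Fix $N$, $M$, $r_f$, and $r_\ell$. For every $g\in\mathcal{G}$,
\[
\lim_{r_m\to\infty}\Pr(G=g)=K_{\theta_e}(g),\qquad\text{where }\ \theta_e=\log\frac{r_fP}{r_\ell}.
\]
In this limit the edges are mutually independent, each with probability $p$. The limiting mean degree is $(N-1)p$, which tends to $r_fP/r_\ell$ as $N\to\infty$ with $P$ fixed.
\end{theorem}

\subsection{Asymptotic Development} \label{sec_asymp}

For a function $\phi$ of the state, let $\Lop\phi$ be its \emph{drift}: the sum, over transitions out of the current state, of the transition rate times the resulting change in $\phi$. The equilibrium condition says that $\E\,\Lop\phi=0$ for every $\phi$. We apply it twice.

\subsubsection{Two Balance Equations}

For a set $F$ of dyads, let $I_F$ be the indicator that $G$ has no edge in $F$, and put $u_F=\E I_F$, so that $u_\emptyset=1$. Fix $F$ with $k\ge1$ elements. Let $Z$ be the number of dyads in $F$ whose endpoints share a focus, and put
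\[
W=Z-\frac{k}{M},\qquad J=\sum_{a\in F}\left(I_{F\setminus a}-I_F\right).
\]
Thus $J$ is the indicator that $G$ has exactly one edge in $F$. The drifts of $I_F$ and $W$ are
\begin{equation}
\Lop I_F=r_\ell J-r_fZI_F,\qquad \Lop W=-2r_mW. \label{e_drift}
\end{equation}
The first formula holds because $F$ becomes edgeless when its only edge is lost, and ceases to be edgeless when one of its $Z$ co-located pairs forms a tie. The second holds because the endpoints of each dyad redraw their foci at total rate $2r_m$, and each redraw leaves them together with probability $1/M$.

Substituting $Z=W+k/M$ into $\E\,\Lop I_F=0$ and dividing by $k(r_\ell+r_f/M)$ gives
\begin{equation}
u_F=\frac{q}{k}\sum_{a\in F}u_{F\setminus a}-\frac{pM}{k}\,\E[WI_F]. \label{e_first}
\end{equation}
No transition changes both $W$ and $I_F$, so $\Lop(WI_F)=I_F\,\Lop W+W\,\Lop I_F$. Hence $\E\,\Lop(WI_F)=0$ gives
\begin{equation}
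2r_m\,\E[WI_F]=\E\left[W\left(r_\ell J-r_fZI_F\right)\right]. \label{e_second}
\end{equation}

\subsubsection{Limiting Density and Independence}

The right side of Equation~\ref{e_second} is at most $k(r_\ell+kr_f)$ in absolute value, so $\E[WI_F]\to0$ as $r_m\to\infty$. Equation~\ref{e_first} and induction on $|F|$ now give $u_F\to q^{|F|}$ for every $F$. Let $\bar g$ be the set of dyads absent from $g$. By inclusion--exclusion,
\begin{equation}
\Pr(G=g)=\sum_{B\subseteq g}(-1)^{|B|}u_{\bar g\cup B}\;\xrightarrow[r_m\to\infty]{}\;q^{|\bar g|}(1-q)^{|g|}=q^{\binom{N}{2}}\left(\frac{p}{q}\right)^{t_e(g)}. \label{e_ie}
\end{equation}
The limit is therefore the Bernoulli graph with edge probability $p$.

\subsubsection{Recovering the Reference Model}

Since $p/q=r_f/(Mr_\ell)=e^{\theta_e}/N$, the limit in Equation~\ref{e_ie} is exactly the distribution $K_{\theta_e}$ of Equation~\ref{e_kriv}; no large-$N$ approximation is involved. Its mean degree is
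\[
(N-1)p=\frac{(N-1)r_fP}{Nr_\ell+r_fP}\;\xrightarrow[N\to\infty]{}\;\frac{r_fP}{r_\ell}.
\]
This completes the proof of Theorem~\ref{t_main}. \qed

\subsection{Accuracy at Finite Migration Rates} \label{sec_finite}

Theorem~\ref{t_main} lets $r_m$ grow before $N$ does. A closer look at Equation~\ref{e_second} gives a bound in which all parameters may vary together.

\begin{theorem} \label{t_bound}
Let $\varepsilon=(r_f+r_\ell)/(2r_m)$. For the contact formation process with any $N\ge2$, $M\ge1$, and positive rates, every set $F$ of $k$ dyads satisfies
\[
\left|u_F-q^k\right|\le\varepsilon\left(1-q^k\right).
\]
\end{theorem}

\begin{proof}
The case $k=0$ is trivial, so let $k\ge1$. Migration ignores the graph, so in equilibrium the foci of the vertices are independent and uniform. Each dyad is then co-located with probability $1/M$. These events are pairwise independent, because of any two distinct dyads one has an endpoint outside the other. Hence $\E Z=k/M$ and $\E W^2=\mathrm{Var}(Z)\le k/M$. Also $|\E[WJ]|\le k/M$, since $\E[WJ]=\E[ZJ]-(k/M)\E J$ is a difference of two numbers in $[0,k/M]$. Substituting $Z=W+k/M$ into Equation~\ref{e_second} gives
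\[
\left(2r_m+r_fk/M\right)\E[WI_F]=r_\ell\,\E[WJ]-r_f\,\E[W^2I_F],
\]
so $|\E[WI_F]|\le\varepsilon k/M$. By Equation~\ref{e_first} and induction on $k$,
\[
\left|u_F-q^k\right|\le q\varepsilon\left(1-q^{k-1}\right)+p\varepsilon=\varepsilon\left(1-q^k\right). \qedhere
\]
\end{proof}

Inserting this bound into the sum in Equation~\ref{e_ie} gives $|\Pr(G=g)-K_{\theta_e}(g)|\le2^{t_e(g)}\varepsilon$. At fixed $N$, the error thus vanishes whenever $r_f/r_m\to0$ and $r_\ell/r_m\to0$, even if the tie rates vary.

The bound also controls the degree $D$ of a given vertex, uniformly in $N$. Taking $k=1$ shows that $\E D$ equals $(N-1)p$ to within relative error $\varepsilon$. Next, form $F$ by selecting each dyad at that vertex with probability $s\in[0,1]$, independently of the other dyads and of $G$. Averaging Theorem~\ref{t_bound} over $F$ gives
\[
\left|\E(1-s)^D-(1-sp)^{N-1}\right|\le\varepsilon.
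\]
Now fix $P$, $r_f$, and $r_\ell$, and let $N$ and $r_m$ tend to infinity at any relative speed. Then $\E D\to r_fP/r_\ell$ and $\E(1-s)^D\to\exp(-sr_fP/r_\ell)$. By the continuity theorem for probability generating functions, $D$ converges in distribution to a Poisson variable with mean $r_fP/r_\ell$.

\section{Discussion} \label{sec_discuss}

\citet{butts2019} also considers slow migration and migration through space. The balance equations cover both with little further work.

\subsection{Mean Degree Across Time Scales}

For a single dyad, the equations can be solved exactly. Let $k=1$, and let $\delta=1-u_F$ be the expected density. Here $J=1-I_F$, $WZ=(1-1/M)Z$, and $\E W=0$, while $\E\,\Lop I_F=0$ says that $r_f\E[ZI_F]=r_\ell\delta$. Equations~\ref{e_first} and~\ref{e_second} become
\[
\delta=p+pM\,\E[WI_F],\qquad (2r_m+r_\ell)\,\E[WI_F]=-(1-1/M)\,r_\ell\delta.
\]
Eliminating $\E[WI_F]$, we find that the mean degree $\bar d=(N-1)\delta$ is
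\begin{equation}
\bar d=(N-1)\left[\frac1p+\frac{(M-1)r_\ell}{2r_m+r_\ell}\right]^{-1}\;\xrightarrow[N\to\infty]{}\;\frac{r_fP}{r_\ell}\cdot\frac{2r_m+r_\ell}{2r_m+r_\ell+r_f}, \label{e_exact}
\end{equation}
where the limit is taken with $P$ and the rates fixed. As $r_m$ goes from $0$ to $\infty$, the last factor rises from $r_\ell/(r_\ell+r_f)$ to $1$, which recovers the slow and fast limits of \citet{butts2019}. This factor does not involve $P$, in agreement with his simulation finding that the transition has the same shape for different $P$.

Our bounds that are uniform in $N$ concern degrees and the probabilities $u_F$. We do not claim that the whole graph distribution converges in total variation uniformly in $N$. Indeed, the same simulations indicate that triangle counts need faster migration in larger networks before they approach their reference values.

\subsection{Extension to Spatial Migration}

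Suppose that the foci are cells of a spatial region, with moves allowed only between certain cells. More generally, let the focus assignment follow any Markov chain on $\{1,\ldots,M\}^N$ with rate matrix $r_mA$, where $A$ is fixed, irreducible, unaffected by the graph, and has a uniform equilibrium. Theorem~\ref{t_main} still holds.

To see this, note that $A$, acting on functions, has only the constants in its kernel. Its range thus has codimension one, and since it lies within the functions of mean zero, it contains all of them. We may therefore choose a function $\xi$ of the assignment, not depending on $r_m$, with $A\xi=-2W$. The condition $\E\,\Lop(\xi I_F)=0$ gives
\[
2r_m\,\E[WI_F]=\E\left[\xi\left(r_\ell J-r_fZI_F\right)\right]
\]
in place of Equation~\ref{e_second}. The right side is again bounded as $r_m\to\infty$, and the rest of the proof is unchanged. For a region of volume $V$ divided into cells of volume $v$, we have $M=V/v$. The limiting edge odds are then $r_fv/(r_\ell V)$, which is the spatial reference model of \citet{butts2019}.

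\section{Conclusion} \label{sec_conclusion}

The fast migration limit of the contact formation process follows from two balance equations. The first expresses the probability that a set of dyads is edgeless through the same probability for smaller sets, up to one correction term. The second shows that the correction vanishes as migration becomes fast. Together they identify the limit as the Krivitsky reference model at every fixed network size. For uniform migration at a finite rate, they also give the exact mean degree and a bound, free of $N$ and $M$, on the error in these probabilities. It would be natural to look for similar equations for the process with reciprocity.

\end{document}
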